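# A Sharp Hölder Threshold for Timed-Automata Measures over Generalized Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic timed automaton (DTA) that observes a stochastic process defines performance measures, namely the limit frequencies of its locations. We study how much randomness the delays of a generalized semi-Markov process need for these limits to exist. We consider finite processes with bounded delays in which every cycle of events that schedule one another contains an event with an $\alpha$-Hölder distribution function. The other delay laws are arbitrary. We show that the critical exponent for this class is $2/3$. If $\alpha>2/3$, all DTA measures exist almost surely and take finitely many values. For every $\alpha<2/3$, there is a process in the class, with no atoms in any delay law, in which almost surely even the frequency of a set of states does not exist. The case $\alpha=2/3$ is left open.

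## 1 Introduction

Generalized semi-Markov processes (GSMPs) [12] describe systems in which several activities of random duration run concurrently. Examples are queueing networks, protocols with timeouts, and stochastic Petri nets. Their performance is usually expressed by long-run averages, so any analysis presupposes that these averages exist.

Brázdil, Krčál, Křetínský, Kučera and Řehák [3] specify such averages by a deterministic timed automaton [1] that reads a run of the system. For semi-Markov processes with densities bounded away from zero, they proved that the frequencies of its locations exist and take finitely many values. They asked whether this extends to GSMPs. The answer given in [4] has two parts.

- (a) It extends when delays have positive continuous densities on intervals with integer endpoints and finite means. Fixed delays may be added if, apart from one self-scheduling event, they do not schedule one another cyclically.
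- (b) It can fail when two events with fixed delays both reschedule themselves.

It is natural to guess that the failure is due to atoms, and that continuous distribution functions suffice. We show that this is false, and we find the exact order of continuity that is needed.

As an illustration, consider two periodic tasks whose periods are subject to independent jitter. A law with an $\alpha$-Hölder distribution function can be concentrated within about $\delta^{1/\alpha}$ of the lattice $\delta\mathbb Z$. The phase difference of the tasks, taken modulo $\delta$, then stays almost constant for about $\delta^{2-2/\alpha}$ periods, so it acts as a memory cell. A race between the tasks is close enough to depend on this cell about once in $\delta^{-1}$ periods. The cell can thus be read before it is erased precisely when $\alpha<2/3$. We prove that this calculation gives the correct threshold.

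Call a GSMP *$\alpha$-regular* if its delays are bounded and every cycle of events that schedule one another contains an event with an $\alpha$-Hölder distribution function. *Our main results* are the following.

1. If $\alpha>2/3$, the discrete and timed measures of every DTA over every $\alpha$-regular GSMP exist almost surely and take finitely many values (Theorem 3.1). No density, irreducibility, or further condition on the supports is assumed.
2. If $\alpha<2/3$, some $\alpha$-regular GSMP with Hölder continuous delay laws almost surely has neither discrete nor timed state frequencies (Theorem 4.1). For $\alpha<(\sqrt{17}-3)/2\approx0.56$, all its laws can be taken $\alpha$-Hölder.

*Proof techniques.* The proofs in [3, 4] build a small set from densities. Our laws may be singular, so we couple nearby configurations asymptotically instead. We show that the scheduled events split into a fixed number of families that never die out. For each family and each scale, either its delays quickly remove a timing error of that size, or they make races at that precision rare. The two effects balance at $2/3$. The counterexample stores infinitely many memory cells, at finer and finer scales, in finitely many phase differences. Each cell controls the next coarser one, so ever finer digits of the initial phases determine the visible behaviour.

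*Related work.* Whitt [13] proved that finite GSMPs with continuous delay distributions of finite mean have an invariant measure. This does not give convergence of averages from a prescribed start. The laws of large numbers of Glynn and Haas [8] assume irreducibility and positive densities.

Divergent averages caused by near-resonances at sparse scales go back to Furstenberg [7]. Related effects occur for random walks with two-valued steps in quasi-periodic environments [5, 6]. Our cells interact much like the sites of the East model [10].

Asymptotic coupling is developed in [9], and concave functions of the distance are a standard tool for reflection couplings such as that of [11]. Section 3.3 adapts the minimal-rank argument familiar from synchronizing automata. The causality relation below is taken from [4].

## 2 Preliminaries

A probability law $\mu$ on $\mathbb R$ is *$\alpha$-Hölder*, where $0<\alpha\le1$, if there is $K$ with $\mu(I)\le K|I|^\alpha$ for all intervals $I$. The letters $c,C$ denote positive constants that may change from line to line.

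### 2.1 Generalized semi-Markov processes

**Definition 2.1.** A *GSMP* consists of finite sets $S$ of states and $\mathcal E$ of events, an initial state $s_0$, nonempty sets $E(s)\subseteq\mathcal E$ of scheduled events, distributions $\mathrm{Succ}(s,O)$ on $S$ for $\emptyset\ne O\subseteq E(s)$, and delay laws $\mu_e$ on $(0,\infty)$.

A newly scheduled event $e$ is set to occur after an independent delay with law $\mu_e$. Initially, all events of $E(s_0)$ are newly scheduled. The process stays in $s$ until the set $O$ of earliest events occurs, and then moves to a state $s'$ drawn from $\mathrm{Succ}(s,O)$. Events in $E(s')\cap(E(s)\setminus O)$ keep their occurrence times. The other events of $E(s')$ are newly scheduled, and events outside $E(s')$ are cancelled. This produces a run $s_0t_0s_1t_1\cdots$, where $t_i$ is the time spent in $s_i$.

An event $e$ *causes* $e'$ if $e'$ is newly scheduled by some transition with $e\in O$ and $\mathrm{Succ}(s,O)(s')>0$.

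**Definition 2.2.** A GSMP is *$\alpha$-regular* if all $\mu_e$ are concentrated on some interval $(0,b]$, and every cycle of the relation "causes" contains an event with an $\alpha$-Hölder law.

### 2.2 Deterministic timed automata

A DTA over $S$ has finitely many locations and clocks. Clocks start at zero and grow with time. An edge carries a letter, a guard, and a set of clocks to reset. A guard is a conjunction of comparisons of clocks with integers from $\{0,\dots,B\}$. Exactly one edge is enabled for each location, letter and clock valuation.

Let $Q^i$ be the location entered after reading $s_0t_0\cdots s_i$. The *discrete* and *timed measures* of [3] have the components
$$\mathbf d_q=\lim_{n\to\infty}\frac1n\sum_{i=1}^n 1_{\{Q^i=q\}},\qquad \mathbf c_q=\lim_{n\to\infty}\frac{\sum_{i=1}^n t_i1_{\{Q^i=q\}}}{\sum_{i=1}^n t_i}.$$
A measure is *well-defined* for a run if its limits exist for all locations $q$.

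## 3 DTA Measures over Regular GSMPs

**Theorem 3.1.** *For every $\alpha$-regular GSMP with $\alpha>2/3$ and every DTA:*

1. *$\mathbf d$ and $\mathbf c$ are well-defined for almost all runs;*
2. *there is a finite set that contains $(\mathbf d,\mathbf c)$ for almost all runs.*

We fix the GSMP and the DTA, and write $H$ for the set of events with $\alpha$-Hölder laws. We first represent their product as a Feller chain on a compact space. We then describe the ancestry of events in a minimal invariant set. The main step, Proposition 3.4, shows that a run started near such a set can follow a run inside it forever.

### 3.1 General state space Markov chains

A Markov chain on a compact metric space is *Feller* if its kernel $P(z,\cdot)$ is weakly continuous in $z$. A set $F$ is *invariant* if $P(z,F)=1$ for all $z\in F$. It is *minimal* if it is minimal among nonempty closed invariant sets. We use the following standard facts about Feller chains (see, e.g., [2]).

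- **(F1)** For open $O$, the function $P^n(\cdot,O)$ is lower semicontinuous. Every nonempty closed invariant set contains a minimal set.
- **(F2)** Every minimal set carries an ergodic stationary distribution $\pi$. For bounded measurable $f$ and $\pi$-almost every starting point, the averages of $f$ converge almost surely to $\int f\,d\pi$.

We also use Lévy's zero-one law: an event whose conditional probability given every finite past is at least a fixed $c>0$ has probability one.

### 3.2 The product process

Each scheduling of an event creates an *instance*. Its *parent* is the instance whose occurrence triggered the transition. If several occur together, we take the first in a fixed order.

Instances of events in $H$ are called *anchors*. A dummy anchor occurring at time $0$ is the parent of the initial instances. Each instance is *owned* by its nearest ancestor that is an anchor, possibly itself.

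By regularity, the path from an anchor to an instance it owns spells a repetition-free word over $\mathcal E\setminus H$, and this word identifies the instance. We may therefore draw the delays for all these finitely many words when the anchor is created. They form its *decoration*. The *marks* of an anchor are the times at which it and the instances it might own would occur, each increased by $0,1,\dots,B$.

An anchor is *alive* if it owns one of the following:

- a scheduled instance;
- the instance that triggered the last transition;
- the instance that triggered the last reset of a clock whose value is at most $B$.

Boundedly many anchors are alive at a time, and a dead anchor stays dead.

A *configuration* consists of finite data and real data. The finite data are the state, the location, the assignment of marks to the three roles above, and the order, with ties, of all marks of alive anchors. The real data are these marks minus the current time. They are bounded.

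Step $n$ is driven by an independent *row*. The row contains a uniform variable that selects the next state. For each $e\in H$, it also contains an *entry* $X_{n,e}\sim\mu_e$ and a decoration, used if $e$ is newly scheduled. The finite data and the uniform variable determine the transitions of the GSMP and of the DTA. In the new configuration, the order of old marks is copied, and only comparisons involving a new anchor are evaluated.

Let $\Gamma$ be the closure of the set of configurations arising from delays in $(0,b]$, with the discrete topology on the finite data. It is compact. The same rule defines steps from all points of $\Gamma$, including those where marks recorded as different coincide numerically.

Fix $a\in(0,b)$ with $\mu_e([a,b])\ge1/2$ for all $e\in H$, and call entries in $[a,b]$ *long*. The *history* of a run lists its finite data, the ancestry of the anchors created, and which of their delays are long.

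**Lemma 3.2.**

(a) *For $z\in\Gamma$, $n\in\mathbb N$ and almost all rows, the history of the first $n$ steps is constant near $z$, and the configurations reached are continuous at $z$. In particular, the product is a Feller chain on $\Gamma$.*

(b) *There is $N$ such that, if all entries in $N$ consecutive rows are long, then these steps take at least one time unit, and every anchor alive after them was created during them.*

The proof is in Appendix A.

### 3.3 Ancestry in a minimal set

Fix a minimal set $F$ and consider runs starting in $F$. For an anchor alive at step $n'\ge n$, its *$n$-ancestor* is the last anchor among its ancestors, itself included, that already existed at step $n$. That anchor is alive at step $n$.

A *line* on $[n,n']$ is a sequence $v_n,\dots,v_{n'}$ such that $v_j$ is alive at step $j$ and is the $j$-ancestor of $v_{j+1}$. Lines with different starting points never meet. A line *uses* $e\in H$ if, for some $j>n$, the anchor $v_j$ is an instance of $e$ created at step $j$ with a long delay. For $U\subseteq H$, a *$U$-line* uses only events of $U$.

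Let $d_U$ be the least number of starting points of $U$-lines on $[0,n]$ that has positive probability for some $n$ and some initial point in $F$. Almost surely, the $U$-lines on every interval have at least $d_U$ starting points. An interval is *tight* if equality holds for all $U$. Enlarging an interval cannot increase the number of starting points.

**Lemma 3.3.**

(a) *Given the first $n$ steps, $[n,n+J]$ fails to be tight with probability at most $Ce^{-cJ}$.*

(b) *Almost surely there are exactly $d=d_H$ infinite lines $P_1,\dots,P_d$, and they are disjoint. If $[n,n']$ is tight, every line on it starts at some $P_i(n)$. Moreover, $P_i$ uses within $[n,n']$ every event that it ever uses.*

*Proof.* (a) Fix $U$. The probability that $[0,n]$ has exactly $d_U$ starting points is nondecreasing in $n$. By Lemma 3.2(a), it is continuous in the initial point of $F$. The points where it vanishes for all $n$ form a closed invariant proper subset of $F$, so there are none. By compactness, the probability is bounded below on $F$ for a single $n$. Now apply the Markov property and a union bound over $U$.

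(b) By König's lemma, there are $d_U$ infinite $U$-lines with different starting points. They are disjoint, so on a tight interval they supply all starting points of $U$-lines. Take $U=H$. Tight intervals occur arbitrarily late, so there are no further infinite lines.

Now let $U$ be the set of events used by $P_i$ within a tight interval $[n,n']$. Then $P_i(n)$ lies on an infinite $U$-line, and this line must be $P_i$. ∎

Let $U_i$ be the set of events used by $P_i$. By Lemma 3.2(b), it is almost surely nonempty.

### 3.4 Coupling nearby configurations

**Proposition 3.4.** *Let $z^*\in F$. The runs from $z^*$ and $z$ can be coupled so that the following holds with probability tending to one as $z\to z^*$. The runs have the same history, and the difference between the times of their $n$-th steps tends to zero.*

We first define the coupling. Lines and tightness always refer to the *first run*, the one from $z^*$.

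**The start.** Let $n_1$ be the first step at which $[0,n_1]$ is tight and all anchors of $z^*$ are dead. Let $r_0$ be the first step at which $[n_1,r_0]$ is tight. Until $r_0$, both runs use the same rows. At step $r_0$ the lines $P_i$ are known up to $n_1$, so the sets $U_i$ are known. From then on, every alive anchor has some $P_i(n_1)$ as its $n_1$-ancestor, and we say that it belongs to *family $i$*.

Condition on these rows. By Lemma 3.2(a), for $z$ close enough to $z^*$ the second run has the same history up to $r_0$. Its alive anchors are those of the first run, with family $i$ shifted in time by an *offset* $o_i$. The offsets tend to zero as $z\to z^*$. By dominated convergence, it suffices to continue the coupling with a failure probability that tends to zero with the offsets.

**Scales.** Choose $\kappa\in(0,1/4)$ so small that, with $\rho=2\kappa$,
$$\rho-2+\kappa N|H|+(1+\kappa)(2/\alpha-1)\le-\rho. \tag{1}$$
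This is possible because $2/\alpha<3$. It is our only use of the assumption $\alpha>2/3$.

For small $x>0$, cut $[a,b]$ into cells of length between $x^{1+\kappa}/2$ and $x^{1+\kappa}$. Let $m_e(x)$ be the largest $m$ such that the cells of $\mu_e$-mass at least $m$ have total mass at least $x^\kappa$. Cells of mass greater than $m_e(x)$ are *heavy*, and the others are *light*. The heavy cells have total mass below $x^\kappa$. Hence the light cells have total mass at least $1/4$, and
$$m_e(x)\ge cx^{1+\kappa}. \tag{2}$$

For $o_i\neq0$, put $m_i=\min_{e\in U_i}m_e(|o_i|)$. Put $h_i=c\,m_i^{1/\alpha}$, with $c$ so small that intervals of length $2h_i$ have $\mu_e$-mass at most $m_i/2$ for all $e\in H$.

For $e\in U_i$, define a pair $(X,X')$ at scale $x=|o_i|$ as follows. Draw $X\sim\mu_e$. If $X$ is long, draw $X''$ from $\mu_e$ conditioned on the cell of $X$. If $|X''-X|\ge h_i$, set $X'=X''$ with probability $h_i^2/|X''-X|^2$. In all other cases set $X'=X$.

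The pair is exchangeable, and $D=X'-X$ satisfies
$$|D|\le x^{1+\kappa},\qquad \mathbb E|D|^\alpha\le h_i^\alpha,\qquad \mathbb P(X\text{ is long},\ |X''-X|\ge h_i)\ge x^\kappa/2. \tag{3}$$
The last bound holds because a cell of mass at least $m_i$ has at most half its mass within $h_i$ of $X$.

**Blocks.** A block that starts at step $r$ ends at the first $r'\ge r+N$ such that $[r+N,r']$ is tight. The next block starts at $r'$.

At the start of a block, choose uniformly a family $i$ and an entry in the next $N$ rows. Suppose that $o_i\ne0$, that the entry belongs to an event of $U_i$, and that it creates an anchor of family $i$. Then the two runs use $X$ and $X'$ for this entry, and we call the anchor *perturbed*. All other randomness is shared. The decision to perturb precedes the drawing of the entry, so both runs have the correct law.

By tightness, either all or none of the anchors of family $i$ alive at $r'$ descend from the perturbed anchor. If all do, we replace $o_i$ by $o_i+D$. The offsets are thus defined from the first run and the auxiliary randomness alone.

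A *local clash* occurs if shifting the perturbed anchor and its descendants by $D$, in the first run, changes the order of alive marks at some step of the block. Put
$$V=\sum_i|o_i|^\rho,\qquad G=\sum_{i:\,o_i\ne0}m_i|o_i|^{-\rho}.$$
In the next two lemmas we condition on the past at the start of a block. We assume $V\le v_0$ for a sufficiently small constant $v_0$.

**Lemma 3.5.** *A local clash has probability at most $CG$. The value $V'$ of $V$ after the block satisfies $\mathbb EV'\le V-cG$.*

*Proof.* Condition on the choice of a family $i$ with $x=|o_i|>0$. A local clash requires $D\ne0$ and two simultaneously alive anchors with marks at distance at most $|D|$. Consider the one created later, counting the perturbed anchor as the first of its row.

If it is the perturbed anchor, then $X$ lies within $|D|$ of one of boundedly many values $t$ that are independent of the pair. For each $t$, this has probability at most $\mathbb E\min\{1,h_i^2/(X-t)^2\}$. Summing over dyadic distances bounds this by $Ch_i^\alpha$.

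Otherwise the later anchor has a fresh Hölder delay. This gives conditional probability at most $C|D|^\alpha$ per step. By Lemma 3.3(a), the expected length of the block, given the pair, is bounded. By (3), a local clash therefore has probability at most $Ch_i^\alpha\le Cm_i$.

Let $f(X)$ indicate that $o_i$ is updated, with all other randomness fixed. The increment of $o_i$ is $Df(X)$. Without a local clash, replacing $X$ by $X'$ preserves the history of the block, so $f(X)=f(X')$. Exchangeability gives
$$|\mathbb E[Df(X)]|=\tfrac12\big|\mathbb E[D(f(X)-f(X'))]\big|\le Cxm_i .$$

For the second moment, imagine that $X''$ is drawn for every entry of an event of $U_i$ in the $N$ rows. With probability at least $(x^\kappa/2)^{N|H|}$, all entries in these rows are long, and all these pairs satisfy $|X''-X|\ge h_i$. Then $P_i(r+N)$ was created in these rows by Lemma 3.2(b), and its event lies in $U_i$. Its entry is the chosen one with probability $1/(N|H|)$, because the choice does not affect the first run. Hence
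$$\mathbb E[D^2f(X)]\ge c\,x^{\kappa N|H|}h_i^2 .$$

By Taylor's formula, the expected change of $|o_i|^\rho$ is at most
$$Cx^\rho m_i-c\,x^{\rho-2+\kappa N|H|}m_i^{2/\alpha}.$$
By (1) and (2), the second term is at least $c\,m_ix^{-\rho}$ in absolute value. It dominates the first when $x$ is small. Averaging over $i$ completes the proof. ∎

It remains to control races between different families. The immediate Hölder bound $Cx^\alpha$ per step is too weak. We use instead the randomness of an earlier delay on $P_i$.

**Lemma 3.6.** *Let the block start at $r$, let $x=|o_i|>0$, and put $J=\lceil\log^2x\rceil$. With probability at least $1-m_ix^{-\rho}$, the following hold in the first run:*

- *the block has length at most $J$;*
- *at every step in $[r+J,r+3J]$, all alive marks of family $i$ are more than $4x$ away from all alive marks of other families.*

*Proof.* Renumber the steps so that $r=0$. Choose $e\in U_i$ with $m_e(x)=m_i$, and let $k=\lceil3/\kappa\rceil$. Cut $[0,J]$ into $k+1$ nearly equal intervals.

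Except with probability $Ce^{-cJ}+(Jx^\kappa)^k\le x^2$, the block has length at most $J$, all these intervals are tight, and fewer than $k$ of $X_{1,e},\dots,X_{J,e}$ lie in heavy cells. In that case $P_i$ uses $e$ in each of the first $k$ intervals. So one of its anchors has a delay $X_{j,e}$ in a light cell. By tightness of the last interval, from step $J$ on the alive descendants of this anchor, itself included, are exactly the alive members of family $i$.

It therefore suffices to bound, for each fixed $j\le J$, the probability of the following event. The entry $X=X_{j,e}$ lies in a light cell, and by step $3J$ an alive mark of a descendant of its anchor comes within $4x$ of an alive mark of a non-descendant.

Fix all other randomness and let $X$ vary over $[a,b]$. Apart from finitely many points, the history up to step $n\ge j$ cuts $[a,b]$ into some number $M_n$ of intervals, with $M_j\le C$. On each interval, every mark is an affine function of $X$. Its slope is $1$ for descendants and $0$ for the other anchors.

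An interval $I$ is cut at the next step only if a fresh entry falls into one of boundedly many intervals of length $|I|$. It is then cut into boundedly many parts. By concavity,
$$\mathbb EM_{n+1}\le\mathbb EM_n+C\,\mathbb E\sum_I|I|^\alpha\le\mathbb EM_n+C(\mathbb EM_n)^{1-\alpha}.$$
Thus $(\mathbb EM_n)^\alpha$ grows by at most $C$ per step, and $\mathbb EM_{3J}\le CJ^{1/\alpha}$.

On each of the $M_{3J}$ intervals, the offending values of $X$ lie in at most $CJ$ intervals of length $8x$. Each of these meets light cells of total mass at most $Cx^{-\kappa}m_i$. After summing over $j$, the failure probability is at most
$$x^2+CJ^{2+1/\alpha}x^{-\kappa}m_i\le m_ix^{-\rho},$$
by (2) and the smallness of $x$. ∎

*Proof of Proposition 3.4.* Let $V_0$ be the value of $V$ at $r_0$. Stop perturbing if $V$ exceeds $v_0$. By Lemma 3.5, $V$ is a nonnegative supermartingale, so this happens with probability at most $V_0/v_0$. The same lemma bounds the expected sum of $G$ over the preceding blocks by $CV_0$. Hence, except with probability $CV_0$, we never stop, no local clash occurs, and the conclusion of Lemma 3.6 holds for every block and every family with $o_i\neq0$.

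Fix such a family. Write $r_n,x_n,J_n$ for the quantities of Lemma 3.6 in block $n$. We have $r_{n+1}\le r_n+J_n$ and $J_{n+1}\le2J_n$. So the intervals $[r_n+J_n,r_n+3J_n]$ cover all steps from $r_0+J_0$ on. By the first bound in (3), throughout $[r_n,r_n+3J_n]$ every alive anchor of the family is shifted by at most $2x_n$.

The separation by $4x_0$ also holds on $[r_0,r_0+J_0]$ with probability tending to one. Indeed, marks of distinct anchors alive at $r_0$ are distinct, and new anchors violate the separation with probability at most $CJ_0x_0^\alpha$.

On the intersection of these events, the distance between two marks of different families is more than twice the larger of their shifts. Their order is therefore preserved. Within a family, order is preserved because there is no local clash. By induction on the steps, the histories agree.

Finally, the sum of $G$ over all blocks is finite, and $G\ge c\sum_i|o_i|^{1-\kappa}$ by (2). So the offsets tend to zero. ∎

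### 3.5 Finishing the proof of Theorem 3.1

The location and the sojourn time are bounded functions of the configuration. By (F2), each minimal set $F$ contains a point $z_F$ from which all the averages
$$\frac1n\sum_{i=1}^n1_{\{Q^i=q\}},\qquad\frac1n\sum_{i=1}^nt_i1_{\{Q^i=q\}}$$
converge almost surely to a deterministic vector $L_F$. The limiting mean sojourn time is positive by Lemma 3.2(b). Hence $L_F$ determines $\mathbf d$ and $\mathbf c$.

By Proposition 3.4, $z_F$ has an open neighbourhood $O_F$ from which the averages converge to $L_F$ with probability at least $1/2$. The points from which no $O_F$ can be reached form a closed invariant set. It contains no minimal set, so it is empty.

By (F1) and compactness, there are $F_1,\dots,F_k$ and $c>0$ such that some $O_{F_j}$ is reached with probability at least $c$ from every point. So from every point, the averages converge to one of $L_{F_1},\dots,L_{F_k}$ with probability at least $c/2$. This event is shift-invariant, and by Lévy's law it has probability one. ∎

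## 4 Processes without DTA Measures

**Theorem 4.1.** *Let $\alpha,\alpha'\in(0,1)$ satisfy $3+\alpha'<2/\alpha$. There is an $\alpha$-regular GSMP, each of whose laws is $\alpha$-Hölder or $\alpha'$-Hölder, and a DTA without clocks, such that almost surely neither $\mathbf d$ nor $\mathbf c$ is well-defined.*

A suitable $\alpha'$ exists for every $\alpha<2/3$. We can take $\alpha'=\alpha$ when $\alpha<(\sqrt{17}-3)/2$.

The process consists of $d$ nearly periodic *tickers*. Memory cell $k$ is the gap between two consecutive tickers, modulo a scale $\delta_k$. A cell that is not near zero occasionally *fires*, which resamples both itself and cell $k-1$. We choose the rates so that both activity and inactivity propagate from fine cells to coarse ones.

### 4.1 The construction

**Parameters.** Fix $\gamma$ with $(3+\alpha')/2<\gamma<1/\alpha$. For $\sigma>0$, put $R=(1+\alpha')(1+\sigma)$. Choose $\beta>1$ with $R(\beta-1)<\sigma<R\beta(\beta-1)$, and $\lambda$ with $\sigma/(\beta-1)<\lambda<R\beta$. Then
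$$R<\lambda<R\beta<R+\sigma<R\beta^2,\qquad\lambda+\sigma<\lambda\beta. \tag{4}$$
As $\sigma\to0$ we have $\beta\to1$, so we can fix $\sigma$ with
$$R\beta^2<\min\{2\gamma-2-2\sigma,\ R+1\},\qquad\alpha\gamma\beta<1. \tag{5}$$
Next take $d\ge3$ so large that $\theta=\beta^{-d}$ is below $1/2$ and satisfies
$$(\alpha+\theta)\gamma\beta<1,\qquad R+3\theta<\lambda,\qquad(R+3\theta)\beta<R+\sigma. \tag{6}$$

Put $u_k=2^{-\Lambda\beta^k}$, where $\Lambda$ is chosen last and sufficiently large. The constants $c,C$ in this section do not depend on $\Lambda$ or $k$. Let $\delta_k,\ell_k,\eta_k$ be the largest powers of two not exceeding $u_k$, $u_k^{1+\sigma}$, $u_k^\gamma$, respectively. Then
$$\delta_k\gg\ell_k\gg\eta_k\gg\delta_{k+d-1}\quad(k>-d),\qquad\delta_{k-1}/\eta_{k-d}\le\eta_k^\alpha\quad(k\ge1). \tag{7}$$
Here $\gg$ means that the ratio is an integer of size at least $u_k^{-c}$. We write $\|x\|_k$ for the distance from $x$ to $\delta_k\mathbb Z$.

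**Delay laws.** Tickers are indexed modulo $d$, and *level* $k\ge1$ belongs to ticker $k$. Let $\zeta_k$ be uniform on $\delta_{k-1}\mathbb Z\cap[-\eta_{k-d},\eta_{k-d}]$. Ticker $i$ uses the four laws below. All indices in them range over its levels, and all summands are independent.

- The *jitter* is $\xi_i=\sum_k\zeta_k$.
- The *window* has level $k$ with probability proportional to $p_k=\ell_k^{\alpha'}$. It is then uniform on $[\ell_k/2,\ell_k]$.
- The *kick* has level $k$ with probability proportional to $p'_k=\eta_{k-d}^\alpha$. It then equals $A_k+\sum_{j>k}\zeta_j$, with $A_k$ uniform on $\ell_k\mathbb Z\cap[\eta_{k-d},2\eta_{k-d})$.
- The *probe* has density proportional to $\prod_k\varphi_k$ on $(0,5]$. Here $\varphi_k(z)=u_k$ if $\|z\|_k\le3\ell_k$, and $\varphi_k(z)=1$ otherwise.

By (7), a window of level $j$ is shorter than a kick of level $k$ of the same ticker exactly when $j\ge k$.

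**Control.** Tick $n$ belongs to ticker $-n$. Let $g_n$ be the time between ticks $n-1$ and $n$. Tick $n-1$ schedules the probe of ticker $-n$ and a threshold event with delay uniform on $[2,3]$. At tick $n$, the control does the following.

1. It sets $I_n=I_{n-1}-1$ if the threshold event has occurred, and $I_n=I_{n-1}+1$ otherwise. It schedules tick $n+d$ with delay law $I_n+\xi_{-n}$.
2. With probability $(\sum p_k)(\sum p'_k)$, summed over the levels of this ticker, it schedules a window and a kick.
3. If the probe, the window and the kick then occur, in this order, the ticker *fires* at the level of the kick. It cancels tick $n+d$ and schedules it afresh, using a second event with the same law.

Each ticker has its own auxiliary events, which are cancelled when no longer needed. The time $\Delta_n$ from tick $n$ to tick $n+d$ is $I_n$ plus a fresh jitter, plus the kick if the ticker fires. Hence
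$$g_{n+d}=g_n+\Delta_n-\Delta_{n-1}. \tag{8}$$

Time $0$ counts as tick $-1$, with $I_{-1}=2d$ and no firing. Separate initial events schedule ticks $n=0,\dots,d-2$ with delays $2(n+1)+\xi_{-n}$. For $n=0$ we add the constant $y=\sum_{j\ge1}\delta_{2dj}/2$.

Jitters and kicks are tiny, so by (8) and induction all gaps stay in $[0.9,4.1]$. Since $\Delta_n$ is a sum of $d$ gaps, $I_n\in\{1,\dots,5d\}$. Thus finitely many states and events suffice. All unspecified transitions, including simultaneous occurrences, have probability zero. We direct them to a sink with one uniformly distributed event.

**Lemma 4.2.** *The windows are $\alpha'$-Hölder, and all other laws are $\alpha$-Hölder.*

The proof is in Appendix B. Only ticks cause windows, so the process is $\alpha$-regular.

### 4.2 Firing rates

**Lemma 4.3.** *At a tick of ticker $k$ with gap $x$, the conditional probability of firing at level $k$ is*

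- *at most $Cu_k^R$ in all cases;*
- *at most $Cu_k^{R+1}$ if $\|x\|_k\le2\ell_k$;*
- *at least $cu_k^{R+3\theta}$ if $\|x\|_k\ge4\ell_k$.*

*Proof.* The probability is $p'_k\sum_{j\ge k}p_j\,\mathbb P(x<Z<x+w_j)$, where $Z$ is the probe and $w_j$ is a window of level $j$. The density of $Z$ is at most $\varphi_k$, and $p_j\ell_j\le u_j^R$. This gives both upper bounds.

For the lower bound, keep only $j=k$ and consider the interval $(x,x+\ell_k/2)$. There $\varphi_k=1$. The coarser factors have product at least $u_k^{\theta+\theta^2+\cdots}\ge u_k^{2\theta}$. The finer factors all equal $1$, except on a fraction at most $C\sum_{j>k}\ell_j/\delta_j\le1/2$ of the interval. Finally, $p'_k\ge cu_k^\theta$. ∎

Let $x_k(n)$ be the gap at the first tick $n'\ge n$ of ticker $k$. It is updated by (8) at the ticks of ticker $k$. By (7), modulo $\delta_k$ only two kinds of terms contribute to an update.

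The first kind are the parts $A_j$ of fired kicks with $j\ge k$. Firing depends on a kick only through its level. So if $j\in\{k,k+1\}$, then $A_j$ is independent of all other terms of the update, and modulo $\delta_k$ it is uniform on the multiples of $\ell_j$. Given such a firing, the updated gap satisfies
$$\mathbb P(\|x_k\|_k\le\ell_k)\ge cu_k^\sigma,\qquad\mathbb P(\|x_k\|_k\le6\ell_k)\le Cu_k^\sigma. \tag{9}$$

The second kind are the summands $\zeta_j$ with $j\ge k+2$ of tickers $k$ and $k+1$. Their signed partial sums form a martingale with increments at most $4\eta_k$ per tick. Within a given range of ticks, record a *$k$-slip* whenever this martingale has moved by at least $\ell_k/2$ since the previous slip, or since the start. Between slips it varies by less than $\ell_k$. By orthogonality of martingale increments, the expected number of slips in $T$ ticks is at most $CT\eta_k^2/\ell_k^2$.

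A *$k$-accident* is a $k$-slip, a firing at a level at least $k+2$, or a firing at level $k$ from a gap with $\|x\|_k\le2\ell_k$. Lemma 4.3 and (5) give
$$\mathbb E[\text{number of $k$-accidents in $T$ consecutive ticks}]\le CTu_k^{R\beta^2}. \tag{10}$$

Almost surely, at every tick $n$,
$$\liminf_{k\to\infty}\|x_k(n)\|_k/\ell_k=0,\qquad\limsup_{k\to\infty}\|x_k(n)\|_k/\ell_k=\infty. \tag{11}$$
For $n=0$ this follows from $g_0=2+y+\xi_0$, by taking for $k$ the odd and the even multiples of $d$, respectively. It persists because one update changes $\|x_k\|_k$ by at most $8\eta_k=o(\ell_k)$ for all large $k$.

### 4.3 Finishing the proof of Theorem 4.1

Let $f_T$ be the fraction of the first $T$ ticks at which a firing occurs. The next two lemmas hold conditionally on the ticks before any given tick, which we renumber as $0$. In their proofs, $K$ is so large that $\Delta_{-1}$ contains no kick of level $K$ or more. It then changes $\|x_K\|_K$ by $o(\ell_K)$.

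**Lemma 4.4.** *With probability at least $3/4$, $\liminf_Tf_T\le Cu_1^\lambda$.*

*Proof.* By (11), there are arbitrarily large $K$ with $\|x_K(0)\|_K\le\ell_K/2$. Put $T=\lceil u_K^{-\lambda}\rceil$. A firing above level $K$ within $T$ ticks has probability at most $CTu_K^{R\beta}$. In the absence of such a firing, a firing at level $K$ requires a $K$-accident. By (4) and (10), with probability $1-o(1)$ there is no firing at level $K$ or above within $T$ ticks.

Stop after $T$ ticks or just before the first such firing. Let $N_k$ be the expected number of firings at level $k$ until then, so that $N_K=0$.

Call a firing at level $k$ *closing* if it results in $\|x_k\|_k\le\ell_k$. By (9), the expected number of closing firings is at least $cu_k^\sigma N_k$. After a closing firing, the next firing at level $k$ either is a $k$-accident itself, or is preceded by a new $k$-accident or a new firing at level $k+1$. Therefore, for $k<K$,
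$$cu_k^\sigma N_k\le1+N_{k+1}+CTu_k^{R\beta^2}.$$

We show $N_k\le Tu_k^\lambda$ by downward induction. Since $1\le Tu_{k+1}^\lambda$, the induction hypothesis bounds the right-hand side by $CTu_k^{\lambda\beta}$. The claim follows because $\lambda\beta-\sigma>\lambda$ and $\Lambda$ is large.

By Lemma 4.3, levels above $1$ contribute at most $CTu_1^{R\beta}$ firings in expectation. Markov's inequality now gives $f_T\le Cu_1^\lambda$ with probability at least $3/4$. This holds for arbitrarily large $T$, and the reverse Fatou lemma completes the proof. ∎

**Lemma 4.5.** *With probability at least $3/4$, $\limsup_Tf_T\ge cu_1^{R+3\theta}$.*

*Proof.* Call level $k$ *open* at $n$ if $\|x_k(n)\|_k\ge5\ell_k$. Choose $\tau$ with $(R+3\theta)\beta<\tau<R+\sigma$, and put $T_k=\lceil u_k^{-\tau}\rceil$. We claim that, for $n\ge1$,
$$\mathbb P(k+1\text{ is open at }n,\ \ k\text{ is not open at }n+T_k)\le Cu_k^c. \tag{12}$$

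On the ticks $n-1,\dots,n+T_k$, exclude all $k$-accidents and $(k+1)$-accidents. Also exclude updates of $x_k$ that contain a kick of level $k$ or $k+1$ and result in $\|x_k\|_k\le6\ell_k$. By Lemma 4.3, (9) and (10), the excluded event has probability at most $CT_ku_k^{R+\sigma}\le Cu_k^c$.

Outside this event, if $k+1$ is open at $n$, then $\|x_{k+1}\|_{k+1}\ge4\ell_{k+1}$ until level $k+1$ fires. The probability that this inequality persists without such a firing on the ticks $n,\dots,n+T_k-2$ is at most
$$\exp\big(-cT_ku_{k+1}^{R+3\theta}\big)\le Cu_k^c.$$
If the firing occurs, consider the last update of $x_k$ before $n+T_k$ that contains a kick of level $k$ or $k+1$. It leaves $\|x_k\|_k>6\ell_k$. Later updates move $x_k$ by less than $\ell_k$ modulo $\delta_k$. This proves (12).

By (11), there are arbitrarily large $K$ with $\|x_K(0)\|_K\ge7\ell_K$. The same exclusions show that level $K$ stays open throughout $[0,T_K]$, except with probability $Cu_K^c$.

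Put $T'=T_1+\dots+T_{K-1}$, which is $o(T_K)$. Apply (12) for $k=K-1,\dots,1$. For each $n\in(T',T_K]$, level $1$ fails to be open at $n$ with probability at most $C\sum_ku_k^c\le1/20$.

By Markov's inequality and the reverse Fatou lemma, with probability at least $3/4$ the ticks at which level $1$ is open have upper density at least $1/2$. Lemma 4.3 and the strong law for bounded martingale differences then give the bound. ∎

Since $R+3\theta<\lambda$, the ratio of the bound in Lemma 4.5 to that in Lemma 4.4 tends to infinity with $\Lambda$. Given any finite past, both bounds hold with probability at least $1/2$. By Lévy's law, both hold almost surely.

Let the control remember whether a firing has occurred since the last tick. Let a DTA with two locations and no clocks record this bit. Consecutive ticks are separated by a bounded number of transitions and by a time in $[0.9,4.1]$. A firing sets the bit for at least one transition and for time at least $0.8$. Hence the lower and upper frequencies of the bit, discrete or timed, are within constant factors of $\liminf f_T$ and $\limsup f_T$, respectively. For large $\Lambda$, neither frequency converges. This proves Theorem 4.1. ∎

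## 5 Conclusions

For GSMPs with bounded delays, Hölder continuity on every causal cycle guarantees DTA measures when the exponent exceeds $2/3$, and does not guarantee them when it is smaller. In particular, atoms are not the only source of instability.

The exponent $2/3$ itself remains open. If every delay law must be $\alpha$-Hölder, our results place the critical exponent between $(\sqrt{17}-3)/2$ and $2/3$, but do not determine it. We have not treated unbounded delays, and the proof of Theorem 3.1 gives no algorithm for approximating the values.

## A Proof of Lemma 3.2

(a) Entries have no atoms. So, almost surely, no mark of a new anchor equals a mark of another anchor. The order of the marks of a single new anchor depends only on its decoration. Hence every comparison evaluated in a step from $z$ has the same outcome near $z$, and the new real data are continuous at $z$.

The successor of $z$ is thus a limit of successors of actual configurations, so it lies in $\Gamma$. Induction gives the claim for $n$ steps, and dominated convergence gives the Feller property.

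(b) All marks of an anchor lie within $b'=(|\mathcal E|+1)b+B+1$ of its creation. An alive anchor has a mark at or after the current time. So it suffices to show that the $N$ steps take more than $b'$ time.

Boundedly many anchors are alive at the start, and each anchor owns boundedly many instances. Hence at least $cN-C$ anchors are created and occur during these steps. Instances of the same event run during disjoint time intervals, and these anchors have delays at least $a$. The steps therefore take time at least $a(cN-C)/|H|$, which exceeds $b'$ for large $N$. ∎

## B Proof of Lemma 4.2

Here constants may depend on $\Lambda$. Probes, threshold events and the sink event have bounded densities. A window falls into a given interval of length $t$ with probability at most
$$C\sum_k\ell_k^{\alpha'}\min\{1,2t/\ell_k\}\le Ct^{\alpha'}.$$

For jitters and kicks, fix a ticker and a small $t>0$. Let $j$ be its level with $\eta_j\le t<\eta_{j-d}$. The variable $\zeta_j$ falls into an interval of length $t$ with probability at most $(t+\delta_{j-1})/\eta_{j-d}$. The same holds for $A_j$. By (7),
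$$\eta_{j-d}^\alpha\cdot\frac{t+\delta_{j-1}}{\eta_{j-d}}\le t^\alpha+\eta_j^\alpha\le2t^\alpha. \tag{13}$$

Also by (7), both $\zeta_{j-d}$ and $A_{j-d}$ have atoms of mass at most $\eta_{j-d}^\alpha$, spaced more than $3\eta_{j-d}$ apart. If we add $\zeta_j$ to either of them, at most one of these atoms can put the sum into a given interval of length $t$. So the sum falls into that interval with probability at most the left-hand side of (13). Further independent summands cannot increase this bound.

This covers the jitters, and hence all ticks. It also covers kicks of level below $j$. Kicks of level $j$ have probability at most $C\eta_{j-d}^\alpha$, so they contribute at most $Ct^\alpha$ by (13). Kicks of level above $j$ have total probability at most $C\eta_j^\alpha\le Ct^\alpha$. ∎
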